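# The worst-case cost of inference for level set Cox processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The level set Cox process extends the log-Gaussian Cox process by letting a thresholded Gaussian field divide the domain into classes. On a lattice with $N$ cells, the log-Gaussian posterior can be sampled in polynomial time. We show that inference becomes NP-hard with only two classes of constant intensity and no covariates. The level set field is a centered planar Matérn field with any fixed rational smoothness and nugget, the latter possibly zero. The window, intensities and counts are inputs of magnitude polynomial in $N$.

Deciding whether one posterior class probability is above $0.99$ or below $0.01$ is NP-hard under randomized reductions. Without a nugget, this also holds for the continuous model. Under the randomized exponential time hypothesis, the worst-case time needed to sample the lattice classification approximately is $\exp(N^{1/2+o(1)})$: we prove the lower bound and give an algorithm that attains it. The hard data sets are constructed rather than drawn from the model, and their windows span a growing number of correlation ranges.

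## 1 Introduction

A Cox process is a Poisson process with a random intensity $\lambda(s)$. In the log-Gaussian Cox process (LGCP) [16], $\log\lambda$ is a Gaussian field. Hildeman et al. [11] introduced the level set Cox process (LSCP) for patterns whose intensity jumps across unknown boundaries, as where a forest meets a swamp. Its simplest form is
$$\lambda(s)=\lambda_0\,1\{X(s)\le0\}+\lambda_1\,1\{X(s)>0\},\tag{1}$$
with $X$ a Gaussian field. They proved that the posterior of a lattice approximation converges, and gave a Markov chain Monte Carlo (MCMC) method whose field proposals cost $O(N\log N)$ on $N$ cells. They did not bound the number of iterations. Gonçalves and Dias [8] later removed the discretization for constant class intensities, leaving MCMC as the only source of error.

With known parameters, the lattice posterior of an LGCP is log-concave, so it can be sampled in polynomial time [1, 13]. We ask how close any method for the LSCP can come to this guarantee. For model (1) with a Matérn field, the best worst-case sampling time is $\exp(N^{1/2+o(1)})$ under the randomized exponential time hypothesis. The worst case is over polynomially bounded windows, intensities and counts.

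Bandeira et al. [2] proved lower bounds for Gaussian priors in nonlinear regression. Those bounds concern local Markov chains with a poor starting point, whereas ours apply to all algorithms. Closer to our method are hardness results for planar spin systems, due to Barahona [3], Goldberg et al. [7], and Guo and Zhang [10]. There the interaction graph is part of the input. Pichler et al. [18] encode independent sets in atoms with a fixed interaction, using chains of spins and compensating external fields. We borrow that idea.

The difficulty in (1) is that the data cannot specify interactions. They only attach a weight to the sign of $X$ in each cell. The prior is stationary and positively correlated, and it is thresholded at its mean. Two constructions overcome this. One sign pattern pushes the conditional mean far from zero at distant locations, which makes signs there interact strongly. Another reverses the direction of an interaction. Together they let the posterior reproduce a hard-core model on any planar graph.

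Section 2 defines the model and states this property. Section 3 gives the consequences for inference, and Section 4 discusses their scope. Two appendices contain the construction and the proofs.

## 2 The model and its properties

### 2.1 The two-class model

Fix rational numbers $\nu>0$ and $\sigma\ge0$. Let $X$ be a centered, continuous Gaussian field on $\mathbb R^2$ with Matérn covariance
$$\rho(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}r^\nu K_\nu(r).$$
We fix the range and let the window vary, which is equivalent to fixing the window and treating the range as an input.

Take an $n\times n$ lattice with $N=n^2$ cells of side $h$, and identify cells with their centers. As in [11], put
$$\tilde X(s)=X(s)+\sigma\epsilon_s,\qquad Z(s)=1\{\tilde X(s)>0\},$$
where the $\epsilon_s$ are independent standard normal variables. Given $Z$, the counts $Y_s$ are independent Poisson variables with means $h^2\lambda_{Z(s)}$. Hence
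$$P(Z=z\mid Y)\propto P(Z=z)\exp\Big(\sum_sw_sz_s\Big),\qquad w_s=Y_s\log\frac{\lambda_1}{\lambda_0}-h^2(\lambda_1-\lambda_0).\tag{2}$$

An *instance* consists of $n,h,\lambda_0,\lambda_1$ and the counts. It is *$B$-bounded* if the counts are at most $N^B$ and $h,\lambda_0,\lambda_1$ are ratios of positive integers at most $N^B$. Distances between laws are in total variation, normalized to lie in $[0,1]$.

### 2.2 Hard-core models as posteriors

The *hard-core law* on a graph $H$ with weights $r_v$ gives each independent set $I$ probability proportional to $\exp(\sum_{v\in I}r_v)$.

A *$(k,R)$-layout* of $H$ assigns to the vertices $v$ disjoint trees $T_v$ in the grid graph $\{1,\dots,k\}^2$, each with at most $R$ vertices. It also assigns to each edge $uv$ a grid edge joining $T_u$ to $T_v$, called a *contact*. Every planar graph has a layout, obtained by tracing a drawing on a fine grid.

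**Theorem 2.1.** *There are constants $B,C,k_0$, depending on $\nu$ and $\sigma$, and a randomized algorithm with the following property. Its input is a $(k,R)$-layout with $k\ge k_0$ and $R\ge2$, and integer weights $r_v\in[0,R]$. It runs in time polynomial in $kR$. With probability at least $0.99$, it returns a $B$-bounded instance with*
$$N\le k^2(R\log k)^C$$
*and cells $s_v$ such that the posterior law of $\{v:Z(s_v)=1\}$ is within $C/k$ of the hard-core law.*

This theorem and those below are proved in Appendix B.

## 3 Inference

The randomized exponential time hypothesis (rETH) implies that no bounded-error randomized algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$ [12].

**Theorem 3.1.** *There are constants $B,C$, depending on $\nu$ and $\sigma$, such that the following hold for $B$-bounded instances.*

*(a) Given an instance and a cell $s$, distinguishing $P(Z(s)=1\mid Y)\ge0.99$ from $P(Z(s)=1\mid Y)\le0.01$ is NP-hard under bounded-error randomized reductions.*

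*(b) Under rETH, no algorithm samples within distance $1/2$ of (2) on every instance in time $O(\exp(\sqrt N/(\log N)^C))$.*

Part (b) covers every MCMC method, with the cost of initialization included. Its exponent is sharp.

**Theorem 3.2.** *For every $B$, an algorithm samples within distance $1/N$ of (2) on every $B$-bounded instance in time $\exp(O(\sqrt N\log^3N))$.*

Avoiding the lattice does not remove the NP-hardness.

**Theorem 3.3.** *Consider the continuous model (1), without a nugget. Given a square window, rational intensities, a list $Y$ of points with binary coordinates and a location $s$, distinguishing $P(X(s)>0\mid Y)\ge0.99$ from $P(X(s)>0\mid Y)\le0.01$ is NP-hard under bounded-error randomized reductions.*

## 4 Discussion

The map of posterior class probabilities is a main output of an LSCP analysis. Theorem 3.1 shows that even a rough version of this map is hard to compute in general. This includes the smoothness $\nu=1$ used in [11], and no fixed rational nugget prevents it.

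The results concern worst-case data and known parameters. The constructed counts are polynomially large, and $\lambda_1/\lambda_0$ is close to one, although Theorem 3.1(a) also holds for any fixed rational ratio above one (Remark B.2). We prove nothing about data simulated from the model, or about a fixed window with a fixed range. Efficient algorithms may exist under such restrictions.

## A Theoretical results

Large weights in (2) prescribe the signs of $\tilde X$ at chosen sites. We use such prescriptions to build interacting binary variables.

Positive constants $c,C$ may change between occurrences. They depend on $\nu,\sigma$ and the finitely many objects fixed below. A *charge* is a finitely supported function $q$, and $\langle q,f\rangle=\sum_sq(s)f(s)$. We use five standard facts.

**(F1)** The spectral density of $X$ is proportional to $(1+|\omega|^2)^{-\nu-1}$. Its reproducing kernel Hilbert space is $H^{\nu+1}(\mathbb R^2)$, so
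$$|\langle q,f\rangle|\le C\,\mathrm{sd}\langle q,X\rangle\,\|f\|_{H^{\nu+1}}.$$

**(F2)** As $r\to\infty$, $\rho(r)\sim cr^{\nu-1/2}e^{-r}$, $\rho'(r)\sim-\rho(r)$, and each derivative is $O(\rho(r))$. Thus $\rho(|r\theta-s|)\sim\rho(r)e^{\theta\cdot s}$ uniformly for unit $\theta$ and bounded $s$. If $0<\beta<\min(\nu,1)$, then $|\rho'(r)|\le Cr^{2\beta-1}$.

**(F3)** On $d$-separated sites with $d\le1$, the covariance matrix of $X$ has eigenvalues at least $cd^{2\nu}$. Indeed, apply (F1) to $f=\sum_sq(s)\phi((\cdot-s)/d)$, where $\phi$ is a smooth bump of radius $1/2$ equal to one near zero. Interpolation between integer Sobolev norms gives $\|f\|_{H^{\nu+1}}\le Cd^{-\nu}|q|$.

**(F4)** Marginals of log-concave functions are log-concave. If $\pi\propto e^{-V}$ on a convex set and $\nabla^2V\succeq\kappa I$, then $\mathrm{Var}_\pi f\le\kappa^{-1}E_\pi|\nabla f|^2$ [5]. The log-Sobolev and transport inequalities [4] also give, for a smooth positive density ratio,
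$$|E_{\pi'}\xi-E_\pi\xi|^2\le\kappa^{-2}E_{\pi'}|\nabla\log(d\pi'/d\pi)|^2.$$

**(F5)** Suppose a Gaussian vector has dimension, mean, covariance and inverse covariance polynomially bounded in $N$. Integration over a unit cube shows that every orthant has probability at least $\exp(-N^C)$. Gaussian tails then bound conditional second moments by $N^C$. Differentiation shows that the log-probability is $N^C$-Lipschitz in the mean. Log-concave integration [1, 13] computes it in randomized polynomial time, with any inverse polynomial additive error and failure probability. Rationality of $\nu$ and $\sigma$ lets us compute the covariances to the required accuracy.

### A.1 Amplifiers and switches

Fix a power of two $\ell\le1$. An *amplifier* has sites $(y_j,\pm\eta)$, where $y_j=j\ell/M$ for $1\le j\le M$. Its prescription $\mathcal A$ is that $\tilde X$ is positive at the upper sites and negative at the lower ones. Its charge is $q=\Sigma^{-1}E[\tilde X\mid\mathcal A]$, where the vector and its covariance $\Sigma$ are restricted to these sites.

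**Proposition A.1.** *There are rational $\zeta,\gamma>0$ such that the following holds for large $M$, with $\eta$ the power of two in $(M^{-\zeta}/2,M^{-\zeta}]$. The charge has the form $q(y_j,\pm\eta)=\pm q_j$ with $q_j\ge0$, and*
$$p:=2\eta\sum_jq_j\ge M^\gamma.$$

The amplifier's *mean field* is $f(s)=\sum_tq(t)\rho(|s-t|)$. It equals $p$ times an average of $\partial_{t_2}\rho(|s-t|)$ over $t\in[0,\ell]\times[-\eta,\eta]$. Hence $f$ and each of its derivatives are $O(p\rho(d))$ at a large distance $d$. If the amplifier is translated by $r\theta+O(\ell)$, then for bounded $s$,
$$f(s)=p\rho(r)\big(-\theta_2e^{\theta\cdot s}+O(\ell)+o(1)\big)\qquad(r,M\to\infty).\tag{3}$$
Constants in $O(\ell)$ terms do not depend on $\ell$. Reversing the prescription changes the sign of $f$.

A *switch* has a center $0$ and a finite set $P\not\ni0$ of sites at which $\tilde X>0$ is prescribed. Its state is $Z(0)$. Define a charge $\Delta$ and a function $F$ by
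$$\langle\Delta,\tilde X\rangle=\tilde X(0)-E\big[\tilde X(0)\,\big|\,\tilde X|_P\big],\qquad F(\theta)=\sum_s\Delta(s)e^{\theta\cdot s}.$$
A *plain* switch has $P=\emptyset$, so $F\equiv1$.

**Proposition A.2.** *For each $\theta\in\{(1,0),(0,1)\}$, there is a switch with dyadic sites such that $F(\theta)<0<F(-\theta)$.*

We fix one for each direction and call it the *inverter pointing along $\theta$*.

### A.2 Interacting units

For each of the three switch types, let $\Sigma$ be the covariance on $\{0\}\cup P$. Define
$$q^1(0)=1,\qquad q^1(s)=1+|\Delta(s)|\quad(s\in P),\qquad m^\circ=-\Sigma q^1.$$
We use amplifiers to give the switch a mean close to a large multiple of $m^\circ$.

As $\theta$ ranges over any arc, the vectors $(e^{\theta\cdot s})_{s\in\{0\}\cup P}$ span the whole space. To see this, continue a relation $\sum_sc_se^{\theta\cdot s}=0$ analytically to complex angles $\varphi+iy$. Choose $\varphi$ so that the sites have distinct projections in that direction. As $y\to\infty$, one nonzero term dominates, so the relation must be trivial.

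We can therefore write
$$m^\circ(s)=-\sum_lc_l\,\theta_{l,2}\,e^{\theta_l\cdot s},$$
with $c_l\ne0$ and distinct rational unit vectors $\theta_l$ within angle $0.01$ of the direction $(1,1)$.

Let $D$ be a large integer, and let $M$ be a power of two with $e^{3D}\le M^\gamma\le Ce^{3D}$. Put $h=\min(\eta,\ell/M)$, so $h\ge e^{-CD}$. A *unit* consists of a switch and, for each $l$, an amplifier translated to a point of $h\mathbb Z^2$ within $\ell$ of $(0.6D-\log|c_l|)\theta_l$. The amplifier is reversed if $c_l<0$. All sites lie in $h\mathbb Z^2$ when $D$ is large. By (3), the mean fields sum on the switch to
$$a\big(m^\circ+O(\ell)+o(1)\big),\qquad a:=p\rho(0.6D)\ge e^{2D}.\tag{4}$$

For a finite set $\mathcal U\subset\mathbb Z^2$, place a unit of any type at $Di$ for each $i\in\mathcal U$. Each amplifier is at distance at least $0.7D$ from all switches but its own. For $z\in\{0,1\}^{\mathcal U}$, define
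$$G_{\mathcal U}(z)=\log P\big(\text{all prescriptions hold and }Z(Di)=z_i\text{ for }i\in\mathcal U\big).$$
Write $\partial_i$ for the difference between $z_i=1$ and $z_i=0$, and $i\sim j$ for grid neighbors. Put $J=a^2\rho(D)$, so $J\ge e^{2D}$.

**Proposition A.3.** *For sufficiently small fixed $\ell$, there is $\delta\in(0,1)$ such that, uniformly for $|\mathcal U|\le e^{\delta D}$ as $D\to\infty$,*
$$G_{\mathcal U}(z)=(\text{an affine function of }z)+\sum_{\{i,j\}:\,i\sim j}J^{\mathcal U}_{ij}z_iz_j+O(Je^{-\delta D}).$$
*Here $J^{\mathcal U}_{ij}=a_ia_j\rho(D)\big(F_i(j-i)F_j(i-j)+o(1)\big)$, with $a_i\in[a/2,2a]$.*

The next result extends this control to much larger collections.

**Proposition A.4.** *Let $D$ be large, and let a collection of units lie in a lattice with $N\ge1/h$ cells. Suppose two subcollections with states, $(\mathcal U,z)$ and $(\mathcal U',z')$, agree within distance $r\ge3$ of $i\in\mathcal U$. Then*
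$$|\partial_iG_{\mathcal U}(z)-\partial_iG_{\mathcal U'}(z')|\le N^Ce^{-rD/3}.$$

## B Proofs

### Proof of Proposition A.1

The charge $q$ is the gradient at $m=0$ of the log-probability that $\tilde X+m$ has the prescribed signs. This function increases in the upper coordinates and decreases in the lower ones. Reflection symmetry then gives the form of $q$.

Let $P_t$ be the probability that the upper values exceed $-t$ and the lower values are below $t$. Concavity, from (F4), gives
$$p\ge(\eta/t)\log(P_t/P_0).\tag{5}$$

Write $X(y_j,\pm\eta)=U_j\pm V_j$. By reflection symmetry, the Gaussian vectors $U$ and $V$ are independent. For $0<\beta<\min(\nu,1)$ and $d=|y_j-y_{j'}|$, (F2) gives
$$|\mathrm{Cov}(V_j,V_{j'})|=\tfrac12\big|\rho(d)-\rho\big(\sqrt{d^2+4\eta^2}\big)\big|\le C\min(\eta^{2\beta},\eta^2d^{2\beta-2}).\tag{6}$$
Let $\bar V=M^{-1}\sum_jV_j$ and $v^2=\mathrm{Var}\,\bar V$.

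*The case $\sigma=0$.* Choose $\beta\ne1/2$ and $\zeta$ with
$$\max(\nu+\tfrac12,\ \nu/\beta)<\zeta<1/(1-\beta).$$
This is possible for $\beta$ close to $\min(\nu,1)$, since $(1-\nu)\max(\nu+\frac12,1)<1$ when $\nu<1$. In particular $\zeta>1$, and summing (6) gives $v^2\le C(\eta^2+\eta^{2\beta}/M)$.

Set $t=(\eta\sqrt M+\eta^\beta)\log M$. Then $tM^\nu\to0$ and $v\sqrt M\le Ct/\log M$. Let $g$ be the density of $U$. The prescription says that $|U_j|<V_j$ for all $j$. By the arithmetic–geometric mean inequality,
$$P_0\le g(0)\,E\prod_j(2V_j)_+\le g(0)\,E|2\bar V|^M\le g(0)(2v\sqrt M)^M.$$

Since $\eta M\to0$, the proof of (F3) applies with one bump covering each pair of sites. It gives $\mathrm{Cov}\,U\succeq cM^{-2\nu}I$. Hence $g\ge e^{-M}g(0)$ on $[-t/2,t/2]^M$. A union bound gives $P(\min_jV_j>-t/2)\ge1/2$. Therefore
$$P_t\ge\tfrac12g(0)(t/e)^M\ge e^MP_0$$
for large $M$. By (5),
$$p\ge\frac{\min(\sqrt M,\ \eta^{1-\beta}M)}{2\log M},$$
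which exceeds a positive power of $M$.

*The case $\sigma>0$.* Take a rational $\beta<\min(\nu,1/2)$ and $\zeta=1/(1+\beta)$. Splitting the sum of (6) at $d=\eta$ gives $v^2\le C\eta^{1+2\beta}=o(1/M)$. The normal distribution function satisfies $\log\Phi(x)\le-\log2+\sqrt{2/\pi}\,x$, by concavity. Thus
$$P_0=E\prod_j\Phi\Big(\frac{V_j+U_j}\sigma\Big)\Phi\Big(\frac{V_j-U_j}\sigma\Big)\le4^{-M}e^{CM^2v^2}\le3^{-M}.$$
For a large constant $t$,
$$P_t\ge P\Big(\sup_{|s|\le2}|X(s)|\le t/2\Big)\,\Phi\big(t/(2\sigma)\big)^{2M}\ge2^{-M-1}.$$
Now (5) gives $p\ge cM^{1-\zeta}$. ∎

### Proof of Proposition A.2

By isotropy, take $\theta=(1,0)$. If $P$ lies on the line $s_1=\varepsilon>0$ and its kriging weights sum to $\Lambda$, then $F(\pm\theta)=1-\Lambda e^{\pm\varepsilon}$. It suffices to obtain $|\Lambda-1|<\varepsilon/2$ with $\varepsilon\le1$.

Let $I=\{0\}\times[-1,1]$, and let $\psi\in C_c^\infty$ equal one on $I$. In the reproducing kernel Hilbert space, project $\psi$ onto the closed span of the functions $\rho(|\cdot-s|)$, $s\in I$. The projection $u$ is continuous and equals one on $I$.

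Fix $t\notin I$, and let finite sets $P$ increase to the dyadic points of $I$. The kriging predictor of $\tilde X(t)$ converges in $L^2$ to $E[X(t)\mid X|_I]$. This holds with a nugget too, because averages over nearby sites recover $X$ on $I$. The $X$-component of the predictor has the same limit. Pairing with $\psi$ shows that the sum of the kriging weights tends to $u(t)$.

Let $\rho_*$ be the Matérn correlation of smoothness $\nu+1/2$. The Fourier transform in the second coordinate satisfies
$$\hat u(x,\omega)=\rho_*\big(|x|\sqrt{1+\omega^2}\big)\,\hat u(0,\omega).$$
For finite combinations of kernels centered on $I$, this follows from the spectral density. It passes to $u$ because restriction to a line is continuous from $H^{\nu+1}$ to $L^2$.

Since $\nu+1/2>1/2$, the quotient $(1-\rho_*(r))/r$ is bounded and tends to zero as $r\to0$. For a probability density $\phi\in C_c^\infty(-1,1)$, Plancherel's identity and dominated convergence give
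$$\int\big(u(-\varepsilon,y)-1\big)\phi(y)\,dy=o(\varepsilon).$$
By continuity, for small dyadic $\varepsilon$ some dyadic $y$ has $|u(-\varepsilon,y)-1|<\varepsilon/2$. Take $t=(-\varepsilon,y)$, choose $P$ large enough, and translate $t$ to the origin. ∎

### Weak dependence between blocks

The next two proofs need a lemma. Call each switch and each amplifier a *block*. Blocks have bounded diameter, and the distances $d_{bb'}$ between their reference points are at least $cD$. Let $\Sigma_b$ be the covariance on block $b$ and put $\xi_b=\Sigma_b^{-1/2}\tilde X|_b$. Write $\mathrm{Cov}\,\xi=I+\mathsf E$, so $\mathsf E_{bb}=0$. Let $\chi_b$ be a translate of a fixed smooth cutoff that equals one on the block.

**Lemma B.1.** *Uniformly in the numbers of sites,*
$$\big|\Sigma_b^{-1/2}(f|_b)\big|\le C\|\chi_bf\|_{H^{\nu+1}},\qquad\|\mathsf E_{bb'}\|_{\rm HS}\le C\rho(d_{bb'}).$$

*Proof.* For a unit vector $v$, the charge $q=\Sigma_b^{-1/2}v$ has $\mathrm{sd}\langle q,X\rangle\le1$. The first bound is therefore (F1). For the second, apply the tensor product of two such bounded maps to $\chi_b(s)\chi_{b'}(t)\rho(|s-t|)$. By (F2), this function has norm $O(\rho(d_{bb'}))$ in $H^{\nu+1}\otimes H^{\nu+1}$. ∎

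### Proof of Proposition A.3

Write $\vartheta$ for any quantity of size $O(|\mathcal U|^Ce^{-cD})$. The constants here do not depend on $\delta$. We choose $\delta$ so that each of the finitely many such quantities is $O(e^{-\delta D})$.

*Step 1: the amplifiers shift the mean.* Let $x$ collect the values at all switch sites. Its covariance $\Sigma$ has eigenvalues in $[c,C]$. In this proof, $\xi$ and $\mathsf E$ refer only to amplifiers. Their prescriptions say that $\xi$ lies in a product $K$ of convex cones.

Put $S=\mathrm{Cov}(\xi,x)$. Lemma B.1 gives $\|S\|_{\rm HS}\le C|\mathcal U|\rho(0.6D)$. Given $x$, the vector $\xi$ has mean $y=S\Sigma^{-1}x$ and covariance
$$\Gamma=I+\mathsf E-S\Sigma^{-1}S^T,\qquad\|\Gamma-I\|_{\rm HS}=\vartheta.$$
The function $\Psi(x)=\log P(\xi\in K\mid x)$ is concave. The function $\Psi+\frac12y^T\Gamma^{-1}y$ is a log-Laplace transform, so it is convex. Hence
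$$\Psi(x)=\Psi(0)+m^T\Sigma^{-1}x-\mathcal R(x),\qquad0\le\mathcal R(x)\le\tfrac12y^T\Gamma^{-1}y\le\vartheta\rho(D)|x|^2.\tag{7}$$
Here $m=S^T\Gamma^{-1}\xi^\Gamma$, where $\xi^\Gamma$ is the mean of $N(0,\Gamma)$ conditioned on $K$.

We compare $\xi^\Gamma$ with $\xi^I$, the corresponding mean for independent amplifiers. If $f_b$ is the mean field of amplifier $b$, then
$$\mathsf E_{b'b}\,\xi_b^I=\Sigma_{b'}^{-1/2}(f_b|_{b'})\qquad(b'\ne b),$$
and $S^T\xi^I$ is the restriction of $\sum_bf_b$ to the switches. Lemma B.1 and the derivative bounds on $f_b$ give $|(\Gamma-I)\xi^I|=\vartheta p$.

Apply (F4) to the two conditioned laws, with $\pi'$ the one of identity covariance. The gradient of the log density ratio is $-\Gamma^{-1}(\Gamma-I)\xi$, and $\mathrm{Cov}_{\pi'}\xi\preceq I$. Therefore
$$|\xi^\Gamma-\xi^I|\le C\big(|(\Gamma-I)\xi^I|+\|\Gamma-I\|_{\rm HS}\big)=\vartheta p.$$
It follows that $|\Gamma^{-1}\xi^\Gamma-\xi^I|=\vartheta p$, and so $|m-S^T\xi^I|=\vartheta a$. On switch $i$, the amplifiers of other units contribute $O(|\mathcal U|p\rho(0.7D))=\vartheta a$. By (4),
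$$m_i=a\big(m_i^\circ+O(\ell)+o(1)\big).\tag{8}$$

*Step 2: a Laplace estimate.* The switch prescriptions and $z$ specify an orthant for $x$. Let $x^*$ minimize $\mathcal Q(x)=\frac12(x-m)^T\Sigma^{-1}(x-m)$ on its closure. Comparison with $x=0$ gives $|x^*|\le Ca|\mathcal U|^{1/2}$.

By (7), $e^{G_{\mathcal U}(z)}$ is proportional to the integral of $e^{-\mathcal Q-\mathcal R}$ over the orthant. For an upper bound, use $\mathcal Q(x)\ge\mathcal Q(x^*)+c|x-x^*|^2$. For a lower bound, integrate over a unit cube in the orthant with corner $x^*$. The errors in the logarithm are $O(|\mathcal U|a)+\vartheta J$. Since $a\ge e^{2D}$,
$$G_{\mathcal U}(z)=\text{constant}-\mathcal Q(x^*)+\vartheta J.\tag{9}$$

*Step 3: the minimum.* Let $A$ contain all prescribed switch sites and the centers with $z_i=1$. Put $q=-\Sigma_{AA}^{-1}m_A$, extended by zero. The point $m+\Sigma q$ vanishes on $A$. By the optimality conditions, it is $x^*$ if $q>0$ on $A$ and its other coordinates are negative.

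Consider first one isolated switch with mean $m^\circ$. In state one, $q=q^1>0$. In state zero, $q=q^1-\Delta$, which is positive on $P$. The value at the center is then $-(\Sigma\Delta)(0)$, which is minus the kriging variance. All the required inequalities are strict.

In general, write $\Sigma=\Sigma^0+W$, with $\Sigma^0$ block diagonal and $\|W\|\le C|\mathcal U|\rho(D)$. By (8), the strict inequalities persist for small $\ell$ and large $D$. Put $\hat q=-(\Sigma^0_{AA})^{-1}m_A$. Expanding the inverse gives
$$\mathcal Q(x^*)=\tfrac12m_A^T(\Sigma^0_{AA})^{-1}m_A-\tfrac12\hat q^TW\hat q+O(\|W\|^2|m|^2).$$
The error is $\vartheta J$. The first term is a sum of functions of single $z_i$, so it is affine.

The block $\hat q_i$ depends only on $z_i$. Multiplying the difference between its two values by $\Sigma_i$ gives a vector that vanishes on $P_i$. That difference is therefore $a_i\Delta_i$, and (8) gives $a_i=a(1+O(\ell)+o(1))$. Thus the coefficient of $z_iz_j$ in (9) is $a_ia_j\Delta_i^TW_{ij}\Delta_j$.

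Pairs with $|i-j|\ge\sqrt2$ contribute $\vartheta J$ in total. For $j-i=\theta$ of unit length, the entries of $W_{ij}$ are
$$\rho(|D\theta+s'-s|)=\rho(D)\big(e^{\theta\cdot s}e^{-\theta\cdot s'}+o(1)\big),$$
which gives the stated coefficient. ∎

### Proof of Proposition A.4

We first prove a covariance estimate of the type in [15]. The norm
$$\|A\|_*=\max_b\sum_{b'}e^{d_{bb'}/2}\|A_{bb'}\|$$
is submultiplicative. By Lemma B.1 and the separation of blocks, $\|\mathsf E\|_*\to0$ as $D\to\infty$, uniformly in the number of blocks. Hence $Q=(I+\mathsf E)^{-1}$ satisfies $\|Q-I\|_*\le1/4$ and $Q\succeq\frac34I$.

Take a Gaussian law with any mean whose precision is a principal block submatrix of $Q$, and restrict each block to an open convex set. We claim that
$$\|\mathrm{Cov}(\xi_b,\xi_{b'})\|\le2e^{-d_{bb'}/2}.\tag{10}$$
For $b=b'$, this follows from (F4). Otherwise, induct on the number of blocks. For a unit vector $v$, the function $E[v\cdot\xi_b\mid\xi_{b'}]$ has gradient
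$$-\sum_{b_1\ne b'}Q_{b'b_1}\mathrm{Cov}(\xi_{b_1},v\cdot\xi_b\mid\xi_{b'}).$$
By induction and the triangle inequality, its norm is at most $\frac12e^{-d_{bb'}/2}$. Cauchy–Schwarz and (F4) now give (10).

Fix two blocks $b,b'$, and condition on any sign prescriptions in the other blocks. Let $g(u,v)$ be the resulting density of $(\xi_b,\xi_{b'})$. Then
$$\nabla_u\nabla_v\log g=-Q_{bb'}+\sum_{b_1,b_2\notin\{b,b'\}}Q_{bb_1}\mathrm{Cov}(\xi_{b_1},\xi_{b_2}\mid u,v)\,Q_{b_2b'}.$$
By (10), this has norm at most $e^{-d_{bb'}/2}$. Consequently
$$\left|\log\frac{g(u,v')g(u',v)}{g(u,v)g(u',v')}\right|\le e^{-d_{bb'}/2}|u-u'||v-v'|.$$

Let $A,A'$ be prescriptions on $b$, and let $O,O'$ be prescriptions on $b'$, possibly vacuous. Draw $(u,v)$ and $(u',v')$ independently from $g$ conditioned on $A\times O$ and $A'\times O'$. The expectation of the density ratio above is
$$\frac{P_g(A\times O')P_g(A'\times O)}{P_g(A\times O)P_g(A'\times O')}.$$
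By Jensen's inequality and (F5), its logarithm is at least $-N^Ce^{-d_{bb'}/2}$. Interchanging $O$ and $O'$ gives the matching upper bound.

Take $b$ to be switch $i$, and pass from $(\mathcal U,z)$ to $(\mathcal U',z')$ one block at a time. At most $N$ blocks change, each at distance at least $(r-1)D\ge2rD/3$ from $b$. Summing the bounds proves the result. ∎

### Proof of Theorem 2.1

*Geometry.* Put $L=2\lceil\log k\rceil$ and $D=\lceil(3/\delta)\log(RL)\rceil$. Limits below are as $k\to\infty$, uniformly in $R$.

Enlarge the layout by the factor $L$, so that each tree edge and each contact becomes a path of $L$ steps. Direct each contact path rightward or upward. At its midpoint, put an inverter pointing in that direction. Assign the sites up to and including the midpoint to the first tree, and the rest to the second. Use plain units at all other sites.

Each vertex $v$ now has a connected *wire* $W_v$ of at most $5RL$ units. Wires of nonadjacent vertices are at least $L/2$ apart. Each inverter has exactly two neighbors: one behind it in its own wire, and one ahead of it in another wire. All units fit in a lattice with
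$$\max(k^2,1/h)\le N\le C(kLD/h)^2\le k^2(R\log k)^C.$$

*Interactions.* Let $G$ be the log-probability for the full collection. With $r=L/4$, the error in Proposition A.4 is at most $(kL)^{-4}$, since $\log N=O(L+D)=o(LD)$. At most $L^2\le e^{\delta D}$ units lie within this distance of a given unit, so Proposition A.3 applies to them.

Define $g_i=\partial_iG(0)$ and, for neighbors, $J_{ij}=\partial_i\partial_jG(0)$. The two propositions give
$$\partial_iG(z)=g_i+\sum_{j\sim i}J_{ij}z_j+O(Je^{-\delta D}).\tag{11}$$
They also give $J_{ij}\ge cJ$ within wires and $J_{ij}\le-cJ$ between wires.

*Weights.* For $i\in W_v$, start with
$$w_i=-g_i-\tfrac12\sum_{j\in W_v,\ j\sim i}J_{ij}.$$
Choose one center $s_v$ in each wire, and adjust its weight so that
$$G(1_{W_v})-G(0)+\sum_{i\in W_v}w_i=r_v.\tag{12}$$
By (11), the adjustment is $r_v+O(RLJe^{-\delta D})=o(J)$.

Consider the law proportional to $e^{\mathcal H(z)}$, where $\mathcal H(z)=G(z)-G(0)+\sum_iw_iz_i$. By (11), altering a single wire changes $\mathcal H$ by the same amount, up to $o(J)$, as it changes
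$$\mathcal H_0(z)=-\tfrac12\sum_{\text{within wires}}J_{ij}|z_i-z_j|-\sum_{\text{between wires}}|J_{ij}|z_iz_j.$$

Call a wire *bad* if its states are not constant, or if one of its units and a neighbor in another wire both have state one. Setting a bad wire to zero increases $\mathcal H$ by at least $cJ$. This map is at most $2^{5RL}$-to-one. Since $J\ge(RL)^6$, the probability of any bad wire is at most $k^22^{5RL}e^{-cJ}\le1/k$.

Configurations without bad wires correspond exactly to independent sets $I$. Turn on the wires of $I$ one unit at a time. Other wires of $I$ are farther than $L/4$ from the current unit. Proposition A.4 and (12) therefore give
$$\mathcal H(z)=\sum_{v\in I}r_v+O\big((kL)^2(kL)^{-4}\big).$$
The states at the centers $s_v$ thus follow the hard-core law up to distance $O(1/k)$.

*Data.* By (F3) and (F5), the $w_i$ are polynomially bounded and can be computed to accuracy $N^{-2}$, all together with probability at least $0.99$. Give each prescribed site weight $\pm N^{C_1}$ according to its sign, and give unused cells weight zero. Each sign pattern has prior probability at least $\exp(-N^C)$. For large $C_1$, the posterior probability of violating a prescription is therefore at most $1/N$.

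Choose an integer $C_2$ such that all weights are at most $N^{C_2}$ in absolute value. Set
$$\frac{\lambda_1}{\lambda_0}=1+N^{-2},\qquad h^2(\lambda_1-\lambda_0)=N^{C_2},$$
and let $Y_s$ be a nonnegative integer within one of $(w_s+N^{C_2})/\log(1+N^{-2})$. This realizes each weight in (2) to accuracy $O(N^{-2})$, which changes the posterior by $O(1/N)$. The instance is $B$-bounded for a fixed $B$. ∎

### Proof of Theorem 3.1

We first encode planar circuits as graphs with *marked cliques*.

- For a gate $y=\neg x$, use the marked edge $\{x,y\}$.
- For a gate $z=\neg(x\vee y)$, add vertices $x',y'$, marked triangles $\{z,x,x'\}$ and $\{z,y,y'\}$, and the unmarked edge $x'y'$.
- For the constant one, use a marked singleton.

Independent sets that meet every marked clique correspond bijectively to evaluations of the circuit. The graph stays planar if each NOR gate has fan-out one, which we arrange by inserting double negations.

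Given a 3-CNF formula with $m$ clauses, none tautological, form an array of tiles with a row for each variable and a column for each clause. A tile receives $x$ from the left and $y$ from above. It sends $x$ to the right, and sends $y$, $y\vee x$ or $y\vee\neg x$ downward, according to how its variable occurs in its clause. The top inputs are zero and the left inputs are free. A last row computes the conjunction of the columns, at an output vertex $o$.

There are finitely many tile types, and each has a planar circuit [14]. Using double negations, we let each vertex belong to at most two tiles. Joining fixed layouts of the tiles gives a layout with $k=\Theta(m)$ and trees of bounded size. We may assume $m$ is large.

Let $r_v$ be $R_0$ times the number of marked cliques containing $v$. An independent set that misses $d$ marked cliques has relative weight $e^{-R_0d}$. Theorem 2.1 applies with $R=O(R_0)$.

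*(a)* Take $R_0=2k^3$ and add $k^3$ to $r_o$. If the formula is satisfiable, some set has weight $e^{k^3}$, while sets without $o$ have weight at most one. Otherwise some set has weight one, while sets containing $o$ have weight at most $e^{-k^3}$. There are at most $2^{k^2}$ sets. Hence $P(Z(s_o)=1\mid Y)$ is within $O(1/k)$ of one in the first case and of zero in the second.

*(b)* We use the quasi-linear PCP theorem [6], followed by the bounded-occurrence reduction [17]. In polynomial time, these turn a formula with $m_0$ clauses into one with $m\le m_0(\log m_0)^C$ clauses, in which each variable occurs a bounded number of times. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment violates at least $\varepsilon_0m$ clauses, for a constant $\varepsilon_0>0$.

Apply the construction to the new formula with $R_0=\lceil5\log k\rceil$. Call a tile *defective* if one of its marked cliques is missed. The set is determined by the free inputs, the positions of the defective tiles and its restriction to those tiles. Hence at most $2^{3m}(Ck^2)^t$ sets have $t$ defective tiles.

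To force the clauses to hold, also mark the output vertex of each clause column as a singleton, with weights assigned by the same rule. This only adds marked cliques to tiles, so the count remains valid. If the formula is satisfiable, some set still misses no marked clique.

A clause is satisfied by the free inputs whenever its column and the rows of its variables contain no defective tile. By bounded occurrence, $t$ defective tiles allow at most $Ct$ violated clauses. For a satisfiable formula, the hard-core probability of violating at least $\varepsilon_0m$ clauses is therefore at most
$$2^{3m}\sum_{t\ge cm}(Ck^2e^{-R_0})^t=o(1).$$

A posterior sampler with error $1/2$ thus yields, with probability at least $0.4$, an assignment that violates fewer than $\varepsilon_0m$ clauses. No such assignment exists in the unsatisfiable case. Since $\sqrt N\le m_0(\log m_0)^{C'}$, the stated running time with $C>C'$ would decide 3-SAT in time $2^{o(m_0)}$. ∎

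**Remark B.2.** Part (a) holds for any fixed rational ratio $\lambda_1/\lambda_0=e^\tau>1$. Choose $h^2(\lambda_1-\lambda_0)$ within $N^{-2}$ of a polynomially large integer multiple of $\tau$. Weights that are multiples of $\tau$ can then be realized to accuracy $N^{-2}$. Round all weights in this way, adjusting the weight at $s_v$ last. Each single-wire comparison changes by $O(RL)=o(J)$. Each $r_v$ changes by at most $\tau$, for a total of $O(k^2)$ against a gap of $k^3$.

### Proof of Theorem 3.2

Constants may now depend on $B$. Let $\Sigma$ be the lattice covariance of $x=\tilde X$, and put $Q=\Sigma^{-1}$. By (F3), both matrices have polynomially bounded norm. The posterior density of $x$ is proportional to
$$\exp\Big(-\tfrac12x^TQx+\sum_sw_s1\{x_s>0\}\Big).$$
The weights are polynomially bounded, so we may restrict $x$ to a box of polynomial size. Divide the box into cubes of inverse polynomial side, aligned with the orthants, and evaluate the density at their centers. Suitable exponents make the error in the law of $Z$ at most $N^{-2}$. Each lattice row now has $\exp(O(n\log N))$ possible values.

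*The recursion.* Use the index $1$ for the first $j$ rows and $2$ for the others. A configuration $x_1$ interacts with later rows only through its *message* $Q_{21}x_1$. The message and the next row determine both that row's contribution to the exponent and the next message.

Fix $\varepsilon=N^{-C_1}$ and start from $\mathcal S_0=\{0\}$. Extend each message in $\mathcal S_j$ by every possible row. Let $\mathcal S_{j+1}$ be a maximal $\varepsilon$-separated subset of the results in the maximum norm, and map each result to a member within $\varepsilon$ of it. Every retained message is the exact message of some configuration.

Each full configuration follows one path through these sets. At step $j$, the retained message is within $j\varepsilon$ of its exact message. For large $C_1$, the path weight therefore equals the exact weight up to a factor $\exp(\pm N^{-2})$. Backward summation and forward sampling draw a path in time polynomial in $\max_j|\mathcal S_j|$ and the number of row values. Arithmetic with polynomially many bits suffices.

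*The number of messages.* We use a dyadic low-rank approximation, as in the fast multipole method [9]. The entries of $\Sigma_{21}$ have the form $\rho(\sqrt{u^2+(y+y')^2})$. Here $y\ge h$ and $y'\ge0$ are the vertical distances from row $j$, and $u$ is the horizontal separation. The representation
$$\rho(r)=\frac1{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-t-r^2/(4t)}\,dt$$
shows that each entry is analytic in $y$ and bounded by one on $|\mathrm{Im}\,y|<\mathrm{Re}\,y$.

On a band $2^lh\le y<2^{l+1}h$, the first $d$ terms of the Taylor series about the midpoint have error at most $2^{1-d}$. For each lattice column and each band, the corresponding rows of $\Sigma_{21}$ thus have a rank-$d$ approximation. Taking $d=O(\log N)$ gives total rank $O(n\log^2N)$ and any desired inverse polynomial error.

The identity $Q_{21}=-Q_{22}\Sigma_{21}\Sigma_{11}^{-1}$ transfers this approximation to $Q_{21}$. All messages therefore lie within $\varepsilon/4$ of a subspace of dimension $O(n\log^2N)$, and they have polynomially bounded norm. A volume comparison gives $|\mathcal S_j|\le\exp(O(n\log^3N))$. ∎

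### Proof of Theorem 3.3

Take the lattice instance from Theorem 3.1(a) with $\sigma=0$. Its likelihood is proportional to $\mathcal L_0=\exp(\sum_sw_s1\{X(s)>0\})$. We construct a point pattern on the same window $\mathcal D$ whose posterior is within $O(1/N)$ of this one.

*Spreading the weights.* Put $\varepsilon=N^{-C_1}<h$. Let $w(x)=w_s/\varepsilon^2$ on the square of side $\varepsilon$ centered at each $s$, and $w(x)=0$ elsewhere. Define
$$\mathcal L_1=\exp\Big(\int w(x)1\{X(x)>0\}\,dx\Big).$$
Fix $0<\beta<\min(\nu,1)$ and put $\omega=\varepsilon^{\beta/2}$. By Dudley's bound and Gaussian concentration, $|X(x)-X(s)|\le\omega$ on all these squares, except with probability $2N\exp(-c\varepsilon^{-\beta})$.

On this event, both $\mathcal L_0$ and $\mathcal L_1$ lie between
$$\sum_ze^{w\cdot z}1\{(2z_s-1)X(s)>\omega\ \forall s\}\quad\text{and}\quad\sum_ze^{w\cdot z}1\{(2z_s-1)X(s)\ge-\omega\ \forall s\}.$$
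For the upper bound, choose $z_s$ to maximize $w_sz_s$ whenever $|X(s)|\le\omega$. By (F5), both sums have expectation $(1+O(N^C\omega))E\mathcal L_0$. Both likelihoods lie between $\exp(-N^C)$ and $\exp(N^C)$, with $C$ independent of $C_1$. For large $C_1$, it follows that
$$E|\mathcal L_1-\mathcal L_0|\le N^{-2}E\mathcal L_0.\tag{13}$$

*Drawing the points.* Let $\Lambda\ge\max|w(x)|$ be a polynomially bounded positive integer. Choose
$$\lambda_1-\lambda_0=\Lambda,\qquad\lambda_1/\lambda_0=1+N^{-C_2}=:e^\tau.$$
Draw $Y$ as a Poisson process on $\mathcal D$ with intensity $(\Lambda+w(x))/\tau$. For $A=\{X>0\}\cap\mathcal D$, the likelihood of (1) is proportional to
$$\exp\big(\tau Y(A)-\Lambda|A|\big)=\mathcal L_1e^\Xi,\qquad\Xi=\tau\big(Y(A)-E_YY(A)\big).$$
For every fixed $X$ and large $C_2$, the Poisson moment generating function gives
$$E_Y(e^\Xi-1)^2\le C\tau\Lambda|\mathcal D|\le N^{-4}.$$
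By Fubini's theorem and Markov's inequality, with probability at least $1-1/N$ over $Y$,
$$E_X|\mathcal L_1e^\Xi-\mathcal L_1|\le N^{-1}E\mathcal L_1.$$
Together with (13), this puts the two posteriors within $O(1/N)$ of each other.

With high probability, the pattern has polynomially many points, and its likelihood lies between $\exp(-N^{C_3})$ and $\exp(N^{C_3})$. Round the coordinates to $N^{C_3+1}$ binary places. The prior probability that this changes the sign of $X$ at any point is at most $\exp(-cN^{C_3+1})$, so the effect on the posterior is negligible. The rounded pattern can be simulated in polynomial time with negligible error, which completes the reduction. ∎
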